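# Prescribed large deviation tails and the largest Gaussian regime of linear statistics in chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions $\Psi$ occur as the rate function of a linear statistic $A=\sum_i a(T_i)$, with $a$ continuous and nonconstant, in a chaotic cavity with two ideal leads of $N\to\infty$ channels each. The function $|\Psi'|$ is always convex. Conversely, take any convex $C^1$ function $\Psi\ge0$ on a bounded interval, with a single interior zero and with $|\Psi'|$ convex. We construct a statistic that reproduces either half of $\Psi$ exactly. If neither half is quadratic next to the zero, one statistic reproduces both halves outside an arbitrarily small neighbourhood of it. This proviso cannot be dropped: a rate function that is exactly Gaussian on an interval $[x_-,x_+]$ around the mean satisfies $\sqrt{\Psi(x_-)\Psi(x_+)}\le 7\zeta(3)/\pi^2=0.8525\ldots$. The bound is attained, whereas the conductance gives $1/2$. We also prove a sharp inequality between the two tails and the variance, when the latter is finite. For $a\in C^4$, the transitions that end the Gaussian regime are of order at most three, and we give a $C^\infty$ example where they are of second order.

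## I. Introduction

We consider a chaotic cavity attached to two ideal leads with $N$ channels each. Random matrix theory assigns to its transmission eigenvalues $T_i\in[0,1]$ the joint density [2]

$$P(T_1,\dots,T_N)\propto\prod_{j<k}|T_j-T_k|^\beta\prod_iT_i^{\beta/2-1},$$

where $\beta$ is the Dyson index. The conductance and the shot noise are linear statistics $A=\sum_ia(T_i)$, with $a(T)=T$ and $a(T)=T(1-T)$.

For continuous $a$, the variable $A/N$ obeys a large deviation principle with speed $\beta N^2/2$ and rate function

$$\Psi_a(x)=\inf\Big\{I(\mu):\int a\,d\mu=x\Big\},\qquad I(\mu)=\iint\log\frac1{4|T-T'|}\,d\mu(T)\,d\mu(T'). \tag{1}$$

Here $\mu$ runs over probability measures on $[0,1]$. This follows by contraction from the large deviation principle for the empirical measure [3, 4], and we take (1) as our definition.

Vivo, Majumdar and Bohigas [1] computed $\Psi_a$ for the conductance and the shot noise, and in part for the higher moments. In the two fully solved cases, the distribution has an exactly Gaussian core and two power-law tails, joined by jumps of $\Psi_a'''$. They proposed a Gaussian core with weakly singular junctions to power-law tails as the generic picture for smooth $a$.

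Third-order transitions have since been found in many Coulomb gases [5], and Cunden, Facchi and Vivo [4] raised the question of characterizing the transitions of a general linear statistic. Other orders are known in related models. Tuned unitary matrix models have multicritical points [6]. For $\sum|\lambda_i|^m$ in the Gaussian ensembles, Valov, Meerson and Sasorov [7] found second-order transitions and argued for fractional and infinite orders. These works start from a given statistic or potential. We know of no earlier description of the set of possible rate functions, and of no bound on the Gaussian regime that holds for all statistics.

The purpose of this paper is to find how much of the picture in [1] is forced by the cavity, and how far its features can be pushed by a better choice of $a$. We rely on an idea of Buyarov and Rakhmanov [8], who represented an external field as an integral of the Green functions of its nested equilibrium supports. Their representation was applied to phase transitions in [9, 10]. Theorem 1 and Lemma 2 below are essentially translations of their theory, and we include short proofs. The new results are Theorems 2–5.

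Section II states the results, and Section III sets up the Coulomb gas. Section IV constructs statistics with prescribed tails. Section V finds the largest Gaussian regime, and Section VI gives lower bounds beyond it. Section VII concludes with open problems. One geometric construction is placed in the Appendix.

## II. Summary of results

Throughout, $a$ is continuous and nonconstant on $[0,1]$. We write $T=\sin^2(\theta/2)$ and denote the arcsine law by $d\omega=d\theta/\pi$. From the Fourier expansion $a\sim\bar x+\sum_{k\ge1}a_k\cos k\theta$ we define

$$V=\frac12\sum_{k\ge1}k\,a_k^2,\qquad Q(x)=\frac{(x-\bar x)^2}{V}.$$

For smooth $a$, the limiting variance of $A$ is $V/\beta$ [2], so $Q$ is the Gaussian approximation to $\Psi_a$.

**Shape of the rate function.** Call a convex, lower semicontinuous function $\Psi:\mathbb R\to[0,\infty]$ *admissible* if:

- it is finite and $C^1$ on a bounded interval $(m,M)$, and infinite outside $[m,M]$;
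- it has exactly one zero $\bar x$, which lies in $(m,M)$;
- $|\Psi'|$ is convex on $(m,M)$.

The last condition says that the curvature never decreases as one moves away from the mean.

**Theorem 1.** *$\Psi_a$ is admissible, with $m=\min a$ and $M=\max a$.*

**Prescribed tails.** Admissibility is the only restriction on a single tail, and very nearly the only restriction on the pair.

**Theorem 2.** *Let $\Psi$ be admissible.*

*(a) There is a continuous $a$ with $\Psi_a=\Psi$ on $(-\infty,\bar x]$. There is also one with $\Psi_a=\Psi$ on $[\bar x,\infty)$.*

*(b) Suppose that $\Psi$ is not a quadratic polynomial on any interval with endpoint $\bar x$. Then for every $\varepsilon>0$ there is a continuous $a$ with $\Psi_a(x)=\Psi(x)$ whenever $|x-\bar x|\ge\varepsilon$.*

*(c) Every admissible $\Psi$ is a locally uniform limit on $(m,M)$ of rate functions of polynomial statistics.*

By (a), a continuous statistic can leave its Gaussian regime through a transition of any real order $\kappa\ge2$: take $\Psi(x)=x^2+(|x|-1)_+^\kappa$ on $[-2,2]$. It can also have a dense set of second-order transitions in one tail, since the monotone function $\Psi''$ may jump on a dense set.

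**Largest Gaussian regime.** Let $[x_-,\bar x]$ and $[\bar x,x_+]$ be the largest intervals, possibly single points, on which $\Psi_a$ is a quadratic polynomial. We call $d_\pm=\Psi_a(x_\pm)$ the *depths* of the Gaussian regime. The Gaussian law thus holds down to probabilities $\exp(-\beta N^2d_\pm/2)$. Either depth alone can be arbitrarily large, by Theorem 2(a). Put

$$\mathcal E(\lambda)=\frac2{\pi^2}\sum_{k\ge1}\frac{\sin^2(k\pi\lambda)}{k^3}.$$

**Theorem 3.** *Two positive numbers $d_-,d_+$ are the depths of some continuous statistic if and only if*

$$\sqrt{d_-d_+}\le\frac{\mathcal E(\lambda)}{\lambda(1-\lambda)},\qquad\text{where}\quad\lambda=\frac{\sqrt{d_+}}{\sqrt{d_-}+\sqrt{d_+}}. \tag{2}$$

*In particular, every continuous statistic satisfies*

$$\sqrt{d_-d_+}\le\frac{7\zeta(3)}{\pi^2}. \tag{3}$$

*Both depths equal $7\zeta(3)/\pi^2$ for $a_\star(T)=\int_0^\theta\operatorname{artanh}(\sin\vartheta)\,d\vartheta$. Polynomial statistics come arbitrarily close to this value.*

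**Lower bounds in the tails.** Far from the mean, the bound $\Psi_a\ge Q$ improves by a factor that approaches two, in at least one of the two tails.

**Theorem 4.** *If $V<\infty$ and $m<x<\bar x<x'<M$, then*

$$\frac{Q(x)}{\Psi_a(x)}+\frac{Q(x')}{\Psi_a(x')}\le1+\frac{\log4}{\sqrt{\Psi_a(x)\Psi_a(x')}}. \tag{4}$$

*If $\Psi_a$ is symmetric about $\bar x$, this gives $\Psi_a\ge2Q-\log4$. Neither the constant $1$ nor the constant $\log 4$ in (4) can be lowered.*

**Smooth statistics.** Among smooth statistics, the exit from the Gaussian regime found in [1] is as weak as possible.

**Theorem 5.** *If $a\in C^4[0,1]$, then $x_-<\bar x<x_+$, we have $\Psi_a=Q$ on $[x_-,x_+]$, and there is $c>0$ such that*

$$\Psi_a(x)\ge Q(x)+c\,\operatorname{dist}\big(x,[x_-,x_+]\big)^3\qquad\text{for all }x. \tag{5}$$

*There is an $a\in C^\infty[0,1]$ for which $\Psi_a''$ jumps at both $x_-$ and $x_+$.*

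## III. The Coulomb gas with variable charge

### A. Potentials and capacities

We first recall the standard facts that we need from [11]. For measures on $[0,1]$ put

$$U^\mu(T)=\int\log\frac1{4|T-T'|}\,d\mu(T'),\qquad\hat\mu_k=\int\cos k\theta\,d\mu.$$

For differences of positive measures of finite energy,

$$\langle\mu,\mu'\rangle:=\int U^\mu\,d\mu'=2\sum_{k\ge1}\frac{\hat\mu_k\hat\mu'_k}{k}. \tag{6}$$

Thus $I(\mu)=\langle\mu,\mu\rangle\ge0$, with equality only for multiples of $\omega$. Also $U^\omega=0$ on $[0,1]$.

Let $S\subset[0,1]$ be compact and of positive capacity. A unique probability measure $\omega_S$ on $S$ minimizes $I$, and we write

$$r(S)=I(\omega_S)=-\log(4\operatorname{cap}S),\qquad g_S=r(S)-U^{\omega_S}.$$

The Green function $g_S$ is nonnegative, and it vanishes on $S$ outside a set of zero capacity.

We call $S$ *elementary* if it is a finite union of nondegenerate closed intervals. For such sets, $g_S$ is continuous, vanishes on all of $S$, and decreases when $S$ grows. Moreover, $r(S)$ depends continuously on the endpoints. We write $H(S)=\max_{[0,1]}g_S$.

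For $t>0$, a unique positive measure $\mu_t$ of mass $t$ minimizes $I(\mu)+\int a\,d\mu$. Its potential is continuous. Among positive measures of mass $t$ and finite energy, it is characterized by the existence of a constant $\ell(t)$ such that

$$2U^{\mu_t}+a\ge\ell(t)\ \text{ on }[0,1],\qquad\text{with equality on }S_t=\operatorname{supp}\mu_t. \tag{7}$$

The measure $\mu_t/t$ is the saddle point density of [1] at Laplace parameter $p=1/t$.

### B. The profile of a rate function

Let $\Psi\ge0$ be convex and lower semicontinuous, finite on a bounded interval $(m,M)$, and infinite outside $[m,M]$. Suppose that it has a unique zero $\bar x\in(m,M)$. Define

$$J(p)=\min_x\,[\Psi(x)+px],\qquad F(t)=t^2J(1/t)\quad(t>0).$$

**Lemma 1.** *The following are equivalent:*

*(i) $F$ is $C^1$ and $F'$ is concave.*

*(ii) $\Psi$ is $C^1$ on $(m,\bar x)$, and $-\Psi'$ is convex there and tends to $0$ at $\bar x$.*

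*When they hold, there is a nonincreasing, right-continuous $\rho\ge0$ such that*

$$F(0^+)=0,\qquad F'(t)=m+2\int_0^t\rho(s)\,ds,\qquad2\int_0^\infty\rho(s)\,ds=\bar x-m. \tag{8}$$

*Proof.* With $p=1/t$, we have, in the sense of distributions,

$$F''=2J-2pJ'+p^2J'',\qquad F'''=-p^4J'''. \tag{9}$$

So (i) says that $J$ is $C^1$ on $(0,\infty)$ with $J'$ convex.

The concave function $J$ has slope $\bar x$ at $0^+$ and slope $m$ at infinity. By Legendre duality, the graphs of $J'$ and $-\Psi'$ are inverse to each other. If $J'$ is convex, it decreases strictly until it reaches $m$, if it ever does. If (ii) holds, then $-\Psi'$ decreases strictly on $(m,\bar x)$.

The inverse of a strictly decreasing convex function is convex. If $-\Psi'(m^+)$ is finite, then $J'=m$ beyond that value of $p$, which preserves convexity. This proves the equivalence.

Finally, $F(t)/t=J(p)/p$ tends to $m$ as $t\to0$ and to $\bar x$ as $t\to\infty$. The concave function $F'$ therefore has the same two limits, and so it is nondecreasing. Taking $2\rho$ to be its right derivative gives (8). ∎

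We call $\rho$ the *left profile* of $\Psi$. The *right profile* is the left profile of $\Psi(-x)$. Two consequences of $\Psi(x)=\sup_p[J(p)-px]$ will be used repeatedly.

1. Two admissible functions with the same $F$ on $(0,t_0)$ agree for $x\le J'(1/t_0)$. This threshold tends to $\bar x$ as $t_0\to\infty$. If $t_0=\infty$, they agree for all $x\le\bar x$.
2. The profile vanishes on $[t_0,\infty)$ exactly when $J$ is quadratic on $[0,1/t_0]$. Such a $t_0$ exists exactly when $\Psi$ is quadratic on an interval with right endpoint $\bar x$.

### C. Proof of Theorem 1

By (1) and (6), $\Psi_a$ is convex and lower semicontinuous, and it vanishes only at $\bar x=\int a\,d\omega$. It is finite on $(\min a,\max a)$ and infinite outside the closure of that interval. Its function $F$ is

$$F_a(t)=I(\mu_t)+\int a\,d\mu_t.$$

Expanding the energy around $\mu_t$ and using (7), we find

$$F_a(t')-F_a(t)=\int(2U^{\mu_t}+a)\,d(\mu_{t'}-\mu_t)+I(\mu_{t'}-\mu_t)\ge\ell(t)(t'-t). \tag{10}$$

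Next, integrate (7) at mass $t'$ against $\omega_{S_t}$. Since $U^{\omega_{S_t}}\le r(S_t)$,

$$\ell(t')\le2t'\,r(S_t)+\int a\,d\omega_{S_t},$$

with equality when $t'=t$. Hence $\ell$ is a minimum of affine functions, so it is concave and continuous. Then (10) gives $F_a'=\ell$, and Lemma 1 applies.

The same argument for $-a$ handles the right half. So $\Psi_a$ is $C^1$, and $|\Psi_a'|$ is convex on each side of its zero, hence on all of $(m,M)$. ∎

The proof also shows that

$$\rho(t)=r(S_t)\quad\text{wherever }\rho\text{ is continuous}. \tag{11}$$

By (9), this reads $r(S_t)=\Psi_a-(\Psi_a')^2/(2\Psi_a'')$ at any $x\in(m,\bar x)$ where $\Psi_a''$ exists, with $t=-1/\Psi_a'(x)$. The rate function records only the capacities of the supports. We are free to choose their geometry.

### D. From nested sets back to the statistic

**Lemma 2.** *Let $\Psi$ be admissible with left profile $\rho$, and let $0<t_0\le\infty$. Let $(K_s)_{0<s<t_0}$ be an increasing family of elementary sets with $r(K_s)=\rho(s)$ and $\int_0^{t_0}H(K_s)\,ds<\infty$. Then*

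$$u=m+2\int_0^{t_0}g_{K_s}\,ds$$

*is continuous. If $a$ is continuous, $a\ge u$ on $[0,1]$, and $a=u$ on every $K_s$, then $F_a=F$ on $(0,t_0)$.*

*Proof.* Continuity follows from dominated convergence. For $t<t_0$, the measure $\mu=\int_0^t\omega_{K_s}\,ds$ has mass $t$, has bounded potential, and is supported in $K_t$. Moreover,

$$2U^\mu+a=m+2\int_0^t\rho(s)\,ds+2\int_t^{t_0}g_{K_s}\,ds+(a-u).$$

The last two terms are nonnegative and vanish on $K_t$. So (7) holds with $\ell(t)=F'(t)$. Therefore $F_a'=F'$, and both functions vanish at $0^+$. ∎

## IV. Statistics with prescribed tails

### A. Support on $[0,L]$: an inversion formula

For an interval we have $r([0,L])=-\log L$, and

$$g_{[0,L]}(T)=2\operatorname{arccosh}\sqrt{T/L}\qquad(T\ge L).$$

Take $K_s=[0,e^{-\rho(s)}]$. Then $H(K_s)=\rho+2\log(1+\sqrt{1-e^{-\rho}})\le\rho+2\sqrt\rho$. If $\int_0^\infty\sqrt\rho<\infty$, Lemma 2 shows that the left half of $\Psi$ is realized by the nondecreasing statistic

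$$a(T)=m+4\int_{\{s\,:\,Te^{\rho(s)}>1\}}\operatorname{arccosh}\sqrt{Te^{\rho(s)}}\;ds. \tag{12}$$

This covers every admissible $\Psi$ with a Gaussian regime on the left. As a check, the conductance rate function of [1] has $e^{-\rho(s)}=\min(4s,1)$, and (12) returns $a(T)=T$.

For other profiles, (12) diverges at $T=1$. It also gives no freedom in the right tail. Both difficulties are removed by spreading the support over the whole interval.

### B. Disconnected support: proof of Theorem 2(a)

We use the classical Chebyshev preimages. The function $P_n(T)=\sin^2(n\theta/2)$ is a polynomial of degree $n$ with leading coefficient $\pm4^{n-1}$, and the complex preimage of $[0,1]$ under $P_n$ is $[0,1]$. For $c>0$ define two "combs",

$$E_n(c)=\{T\in[0,1]:P_n\le e^{-nc}\},\qquad E'_n(c)=\{T\in[0,1]:1-P_n\le e^{-nc}\}.$$

With $L=e^{-nc}$, their Green functions are $n^{-1}g_{[0,L]}(P_n)$ and $n^{-1}g_{[0,L]}(1-P_n)$. So either comb $E$ has capacity $L^{1/n}/4$ and satisfies

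$$r(E)=c,\qquad c\le H(E)\le c+\frac{\log4}{n}. \tag{13}$$

Superposing finer and finer combs gives the following lemma, which is proved in the Appendix.

**Lemma 3.** *There is a decreasing family $(K(c))_{c\ge0}$ of elementary sets with $r(K(c))=c$ and $H(K(c))\le4c$.*

Now take $K_s=K(\rho(s))$ and $t_0=\infty$. By (8),

$$\int_0^\infty H(K_s)\,ds\le2(\bar x-m).$$

Lemma 2 with $a=u$ gives $F_a=F$, so $\Psi_a=\Psi$ on $(-\infty,\bar x]$. The right half follows from $\Psi_{-a}(x)=\Psi_a(-x)$. ∎

### C. Two interlaced combs: proof of Theorem 2(b)

Let $\rho_L$ and $\rho_R$ be the two profiles of $\Psi$. By hypothesis, both are strictly positive on $(0,\infty)$. Choose a finite $t_0$ so large that matching $F$ on $(0,t_0)$, for both $\Psi(x)$ and $\Psi(-x)$, determines $\Psi$ for $|x-\bar x|\ge\varepsilon$. Define

$$u=m+2\int_0^{t_0}g_{E_n(\rho_L(s))}\,ds,\qquad w=M-2\int_0^{t_0}g_{E'_n(\rho_R(s))}\,ds.$$

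From (8) and (13),

$$u\le\bar x-2\int_{t_0}^\infty\rho_L+\frac{2t_0\log4}{n},\qquad w\ge\bar x+2\int_{t_0}^\infty\rho_R-\frac{2t_0\log4}{n}.$$

Both integrals are positive, so $u<\bar x<w$ on $[0,1]$ once $n$ is large. For large $n$ we also have

$$e^{-n\rho_L(t_0)}+e^{-n\rho_R(t_0)}<1,$$

so the closed sets $E_n(\rho_L(t_0))$ and $E'_n(\rho_R(t_0))$ are disjoint.

Choose a continuous $\chi:[0,1]\to[0,1]$ equal to $0$ on the first of these sets and to $1$ on the second. Put

$$a=(1-\chi)u+\chi w.$$

Then $u\le a\le w$. Also $a=u$ on every comb used to build $u$, and $a=w$ on every comb used to build $w$. Lemma 2, applied to $a$ and to $-a$, proves the claim. ∎

### D. Polynomial statistics: proof of Theorem 2(c)

The function $\Psi^\delta=\Psi+\delta|x-\bar x|^3$ is admissible. It satisfies the hypothesis of (b), because $|(\Psi^\delta)'|$ is strictly convex. Apply (b) to it with $\varepsilon=\delta$. On the omitted interval, convexity gives

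$$0\le\Psi_a\le\max_\pm\Psi^\delta(\bar x\pm\delta).$$

Hence these rate functions converge to $\Psi$ on $(m,M)$, uniformly, as $\delta\to0$.

It remains to replace $a$ by a polynomial $b$ with $\|a-b\|_\infty\le\eta$. From (1),

$$\min_{|y-x|\le\eta}\Psi_a(y)\le\Psi_b(x)\le\max_\pm\Psi_a(x\pm\eta).$$

For the upper bound, take a convex combination of the minimizers for $a$ at $x-\eta$ and $x+\eta$. The Weierstrass approximation theorem completes the proof. ∎

## V. Extent of the Gaussian regime

### A. Support on the whole interval

Let $\rho$ be the left profile of $\Psi_a$, and put $t_L=\inf\{t:\rho(t)=0\}\in(0,\infty]$. Then $x_-<\bar x$ exactly when $t_L<\infty$.

For $t>t_L$, equations (8) and (11) give $\ell(t)=\bar x$ and $r(S_t)=0$. Hence $\omega_{S_t}=\omega$ and $S_t=[0,1]$. By (7),

$$a=\bar x-2U^\nu, \tag{14}$$

where $\nu=\mu_t-t\omega$ has mass zero. Its coefficients are $\hat\nu_k=-ka_k/4$, so $\nu$ does not depend on $t$.

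Conversely, suppose that (14) holds with $\nu$ of mass zero, and that $t\omega+\nu\ge0$. This measure satisfies (7) with $\ell(t)=\bar x$, so $t\ge t_L$ by (8). Therefore

$$t_L=\min\{t:\ t\omega+\nu\ge0\}. \tag{15}$$

For $t\ge t_L$ we get $F_a(t)=\bar xt-I(\nu)$, and $I(\nu)=V/4$ by (6). The Legendre transform then gives

$$\Psi_a=Q\ \text{ on }[x_-,\bar x],\qquad x_-=\bar x-\frac{V}{2t_L},\qquad d_-=\frac{I(\nu)}{t_L^2}. \tag{16}$$

The corresponding formulas on the right hold with $-\nu$ in place of $\nu$ and with a threshold $t_R$.

### B. Proof of Theorem 3

*Necessity.* Suppose that $d_\pm>0$. By (15), $-t_L\omega\le\nu\le t_R\omega$. We can therefore write

$$\nu=(t_L+t_R)(\phi-\lambda)\,\omega,\qquad0\le\phi\le1,\qquad\lambda=\int\phi\,d\omega=\frac{t_L}{t_L+t_R}.$$

By (16),

$$d_-=\frac{I(\phi\omega)}{\lambda^2},\qquad d_+=\frac{I(\phi\omega)}{(1-\lambda)^2}. \tag{17}$$

So this $\lambda$ is the one in (2), and (2) is equivalent to $I(\phi\omega)\le\mathcal E(\lambda)$.

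Extend $\phi$ to an even $2\pi$-periodic function of $\theta$. Then

$$I(\phi\omega)=2\iint\phi(\theta)\phi(\theta')\log\frac1{|e^{i\theta}-e^{i\theta'}|}\,\frac{d\theta\,d\theta'}{4\pi^2}.$$

The kernel is even, bounded below, and decreasing in the distance along the circle. For such kernels, the rearrangement inequality on the circle [12] says that the integral does not decrease when $\phi$ is replaced by its symmetric decreasing rearrangement $\phi^*$.

Let $\phi_1$ be the indicator of the arc $|\theta|\le\pi\lambda$. Among functions with values in $[0,1]$ and mean $\lambda$, it maximizes the integral against any symmetric decreasing function. The convolution of two symmetric decreasing functions is again symmetric decreasing. We may therefore replace the two factors $\phi^*$ by $\phi_1$, one after the other, without decreasing the integral. By (6),

$$I(\phi\omega)\le I(\phi_1\omega)=2\sum_{k\ge1}\frac1k\Big(\frac{\sin k\pi\lambda}{k\pi}\Big)^2=\mathcal E(\lambda).$$

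*Sufficiency.* Let $d_\pm>0$ satisfy (2), so that $0<\lambda^2d_-\le\mathcal E(\lambda)$. For odd $n$ and $\tau\in[0,1]$ put

$$\phi(\theta)=\tau\phi_1(\theta)+(1-\tau)\phi_1(n\theta).$$

This function has mean $\lambda$, equals $1$ near $\theta=0$, and equals $0$ near $\theta=\pi$. As $\tau$ goes from $0$ to $1$, the energy $I(\phi\omega)$ varies continuously from $\mathcal E(\lambda)/n$ to $\mathcal E(\lambda)$. Choose $n$ and $\tau$ so that it equals $\lambda^2d_-$.

The statistic $a=-2U^{\phi\omega}$ is continuous, since $\phi$ is bounded. By (15) it has $t_L=\lambda$ and $t_R=1-\lambda$, so (17) gives the required depths.

*The constant.* Let $C=4\mathcal E(1/2)=7\zeta(3)/\pi^2$ and $D(\lambda)=C\lambda(1-\lambda)-\mathcal E(\lambda)$. The function $D$ is symmetric about $1/2$, and

$$D(0)=D(1/2)=D'(1/2)=0,\qquad D''(\lambda)=4\log(2\sin\pi\lambda)-2C.$$

On $(0,1/2]$, $D''$ increases from $-\infty$ to $4\log2-2C>0$. So $D$ is concave on some $[0,\lambda_0]$ and convex on $[\lambda_0,1/2]$. On the second interval it lies above its tangent at $1/2$, so $D\ge0$. On the first it lies above its chord, so again $D\ge0$. This proves (3), which is trivial when one depth is zero.

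Equality holds for $\phi=\phi_1$ with $\lambda=1/2$. The corresponding statistic is proportional to

$$-\sum_{j\ge0}\frac{(-1)^j\cos(2j+1)\theta}{(2j+1)^2},$$

whose derivative in $\theta$ is $\frac12\operatorname{artanh}(\sin\theta)$. Up to an affine change, this is $a_\star$.

Finally, let $\phi$ be a Fejér mean of this $\phi_1$. Then $-2U^{\phi\omega}$ is a polynomial with $t_L,t_R\le1/2$. Its depths are at least $4I(\phi\omega)$, which tends to $C$ as the degree grows. ∎

### C. Comparison with the solved cases and with Theorem 2

The rate functions computed in [1] give the first three rows below.

| statistic | $d_-$ | $d_+$ | $\sqrt{d_-d_+}$ |
|---|---|---|---|
| shot noise | $1/4$ | $1/4$ | $1/4$ |
| conductance | $1/2$ | $1/2$ | $1/2$ |
| second moment | $1/4$ | $1$ | $1/2$ |
| $a_\star$ | $0.8525\ldots$ | $0.8525\ldots$ | $0.8525\ldots$ |

Theorem 3 also shows that the hypothesis of Theorem 2(b) cannot be omitted. Take $\Psi(x)=x^2$ on $[-1,1]$, and suppose that $\Psi_a=\Psi$ for $|x|\ge\varepsilon$, where $\varepsilon<1$. Then $F_a=-1/4$ on $(1/2,1/(2\varepsilon))$. The profile vanishes there, and hence for all $t>1/2$. The same holds on the right, so $\Psi_a=\Psi$ everywhere. This gives $d_\pm=1$, contradicting (3).

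By Theorem 2(c), this $\Psi$ is nevertheless a limit of rate functions. The set of rate functions is therefore not closed.

## VI. Lower bounds beyond the Gaussian regime

### A. The two tails: proof of Theorem 4

Let $\sigma$ be a linear combination of probability measures of finite energy. Fejér summation gives $\int(a-\bar x)\,d\sigma=\sum_ka_k\hat\sigma_k$. By (6) and the Cauchy–Schwarz inequality,

$$\Big(\int(a-\bar x)\,d\sigma\Big)^2\le V\,I(\sigma). \tag{18}$$

Let $\mu,\mu'$ be the minimizers in (1) at $x,x'$, with energies $\psi_1,\psi_2$. Put $y=x-\bar x<0$, $y'=x'-\bar x>0$, and

$$\sigma=\frac y{\psi_1}\mu+\frac{y'}{\psi_2}\mu',\qquad B=\frac{y^2}{\psi_1}+\frac{y'^2}{\psi_2}.$$

Then $\int(a-\bar x)\,d\sigma=B$. The kernel in (1) is at least $-\log4$, so $\langle\mu,\mu'\rangle\ge-\log4$. Hence

$$I(\sigma)\le B+\frac{2|y|y'\log4}{\psi_1\psi_2}\le B\Big(1+\frac{\log4}{\sqrt{\psi_1\psi_2}}\Big).$$

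Substituting in (18) and dividing by $BV$ gives (4).

For sharpness, take

$$\mu=\omega_{[0,\delta]},\qquad\mu'=\omega_{[1-\delta,1]},\qquad a=U^{\mu'}-U^\mu.$$

Both measures have energy $R=\log(1/\delta)$, and $\gamma=-\langle\mu,\mu'\rangle$ tends to $\log4$ as $\delta\to0$. The function $\Psi_a$ is even, and $V=I(\mu'-\mu)=2(R+\gamma)$. At the point $x'=\int a\,d\mu'=R+\gamma$ we have $2Q(x')=R+\gamma$ and $\Psi_a(x')\le R$.

Suppose that (4) held with nonnegative constants $C_1,C_2$ in place of $1$ and $\log4$. Taking $x=-x'$ would give $R+\gamma\le C_1R+C_2$. Letting $\delta\to0$ forces $C_1\ge1$, and forces $C_2\ge\log4$ when $C_1=1$. ∎

### B. Opening of a gap: proof of Theorem 5

If $a\in C^4[0,1]$, then $\sum k^8a_k^2<\infty$, and so $\sum k^3|a_k|<\infty$. The function

$$h(\theta)=-\frac12\sum_{k\ge1}ka_k\cos k\theta$$

is therefore $C^2$ on the circle, and (14) holds with $\nu=h\omega$. By (15), $t_L=-\min h$ and $t_R=\max h$ are finite. So both Gaussian intervals are nontrivial, and $\Psi_a=Q$ on them by (16).

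We claim that

$$S_t\subset\{h\ge-t\}. \tag{19}$$

Let $v(z,\theta)$, with radius $z\le1$, be the harmonic extension to the unit disc of $2U^{\mu_t}+a-\ell(t)$. It is continuous and nonnegative. Comparing Fourier coefficients gives

$$z\,\partial_zv=2\mathcal P_z[\mu_t]-2\mathcal P_z[(t+h)\omega],$$

where $\mathcal P_z[\sigma]=\hat\sigma_0+2\sum_{k\ge1}\hat\sigma_kz^k\cos k\theta$ is the Poisson integral. We have $\mathcal P_z[\mu_t]\ge0$, and $\mathcal P_z[(t+h)\omega]\to t+h$ as $z\to1$. If $t+h(\theta)<0$, then $\partial_zv(z,\theta)>0$ for $z$ near $1$, so $v(1,\theta)>0$. By (7), this point is not in $S_t$, which proves (19).

Let $t<t_L$. Taylor's formula at a minimum of $h$ shows that the even lift of $S_t$ to the circle misses an open arc of half-width

$$\alpha=\sqrt{2(t_L-t)/\|h''\|_\infty}.$$

The complementary arc has capacity $\cos(\alpha/2)$. By (6), $I(\mu)$ is twice the logarithmic energy of the even lift of $\mu$. Using (11), we get for almost every $t<t_L$

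$$\rho(t)\ge-2\log\cos\frac\alpha2\ge\frac{\alpha^2}4=b\,(t_L-t),\qquad b=\frac1{2\|h''\|_\infty}.$$

Integrating twice,

$$F_a(t)-\Big(\bar xt-\frac V4\Big)=2\int_t^{t_L}(s-t)\rho(s)\,ds\ge\frac b3(t_L-t)^3. \tag{20}$$

For $m\le x<x_-$ choose $p=2(\bar x-x)/V$, so that $p-1/t_L=2(x_--x)/V$. Then

$$\Psi_a(x)\ge p^2F_a(1/p)-px\ge Q(x)+\frac{b\,t_L^3}{3p}\Big(p-\frac1{t_L}\Big)^3.$$

Since $p\le2(\bar x-m)/V$, this proves (5) on the left. The right side follows by changing $a$ into $-a$.

For the example, choose a nonincreasing $C^\infty$ function $h(T)$ with $h(1-T)=-h(T)$, such that $h=-1$ exactly on $[3/4,1]$. Put $a=-2U^{h\omega}$. The Chebyshev coefficients of $h$ decay faster than any power, so those of $a$ do too, and $a\in C^\infty[0,1]$.

Here $t_L=1$. For $t<1$, (19) gives $S_t\subset[0,3/4]$, so $\rho(t)\ge\log(4/3)$. The identity in (20), with the same choice of $p$, now gives

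$$\Psi_a(x)\ge Q(x)+\frac{4\log(4/3)}{V^2}(x_--x)^2\qquad(x<x_-). \tag{21}$$

We check that $x_-=\int a\,d\mu_1$ exceeds $m$. Otherwise $a$ would be constant on $[0,3/4]$, the support of $\mu_1=(1+h)\omega$. Then (7) would force $\mu_1=\omega_{[0,3/4]}$, whose density is unbounded at $3/4$. This is a contradiction.

So $x_-$ is an interior point of the domain. Since $\Psi_a=Q$ on $[x_-,\bar x]$, (21) shows that the monotone function $\Psi_a''$ jumps at $x_-$. By symmetry it also jumps at $x_+$. ∎

## VII. Conclusions

For continuous statistics of a symmetric cavity, a single tail is constrained only by admissibility. Power laws and third-order transitions are properties of particular observables. The two tails together obey further constraints. The geometric mean of the two Gaussian depths is at most $7\zeta(3)/\pi^2$, and both tails are tied to a finite variance by (4). For $C^4$ statistics, the Gaussian regime cannot end more gently than it does for the conductance.

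We have not characterized the admissible functions that are realized exactly on both sides, including a neighbourhood of the mean. Theorems 3 and 4 give no obstruction when the curvature vanishes at the mean, and it would be interesting to know whether every such admissible function is a rate function. Unequal leads are also not covered, since the unperturbed gas then feels an external field of its own.

## Appendix: nested sets with nearly flat Green functions

We prove Lemma 3. For an elementary set $S\ne[0,1]$ put $q(S)=r(S)/H(S)$. We need a nested family with $q\ge1/4$ along which $r$ takes every positive value.

Let $S,E\neq[0,1]$ be elementary, and let $K=S\cup E$. Since $U^{\omega_K}=r(K)$ on $S$,

$$r(S)-r(K)=\int g_S\,d\omega_K\le H(S)\,\omega_K(K\setminus S).$$

The same holds with $E$ in place of $S$. The sets $K\setminus S$ and $K\setminus E$ are disjoint, so

$$\frac{r(S)-r(K)}{H(S)}+\frac{r(E)-r(K)}{H(E)}\le1. \tag{A1}$$

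Suppose that $q(S)+q(E)>1$. Then (A1) gives $r(K)>0$. Together with $H(K)\le\min\{H(S),H(E)\}$, it also gives

$$q(K)\ge\frac{q(S)+q(E)-1}{1+\eta},\qquad\eta=\frac{\min\{H(S),H(E)\}}{\max\{H(S),H(E)\}}\le1. \tag{A2}$$

Start with $K(c)=E_5(c)$ for $c\ge c_0=1$. By (13), these sets have $q>3/4$.

Suppose that the family has been defined for $c\ge c_j$, and that $S=K(c_j)$ has $q(S)>3/4$. Choose $y_0\in(0,c_j/2]$ so small that $y_0<H(S)$ and

$$\frac{q(S)}{1+y_0/H(S)}>\frac34.$$

By (13), as $n\to\infty$ we have $H(E_n(y_0))\to y_0$, and $q(E_n(y))\to1$ uniformly for $y\ge y_0$. By (A2), we can fix $n$ so that

$$q\big(S\cup E_n(y_0)\big)>\tfrac34\qquad\text{and}\qquad q\big(E_n(y)\big)\ge\tfrac34\quad\text{for all }y\ge y_0.$$

Another use of (A2) gives $q(S\cup E_n(y))\ge1/4$ for all $y\ge y_0$.

The function $y\mapsto r(S\cup E_n(y))$ is continuous, nondecreasing, and at most $c_j$. Call its value at $y_0$ the number $c_{j+1}$, so that $0<c_{j+1}\le y_0\le c_j/2$. As $y\to\infty$, the second term in (A1) tends to $1$, so the function tends to $c_j$.

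For $c\in[c_{j+1},c_j)$, define $K(c)=S\cup E_n(y)$, with the smallest $y\ge y_0$ for which $r=c$. This extends the nested family, and $q(K(c_{j+1}))>3/4$, so the induction continues. Since $c_j\to0$, all $c>0$ are reached. Finally, set $K(0)=[0,1]$. ∎

## References

[1] P. Vivo, S. N. Majumdar and O. Bohigas, *Probability distributions of linear statistics in chaotic cavities and associated phase transitions*, Phys. Rev. B **81**, 104202 (2010); arXiv:0909.2974.

[2] C. W. J. Beenakker, *Random-matrix theory of quantum transport*, Rev. Mod. Phys. **69**, 731 (1997).

[3] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997); P. Eichelsbacher and M. Stolz, Markov Process. Relat. Fields **14**, 207 (2008).

[4] F. D. Cunden, P. Facchi and P. Vivo, *A shortcut through the Coulomb gas method for spectral linear statistics on random matrices*, J. Phys. A **49**, 135202 (2016); arXiv:1510.05438.

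[5] S. N. Majumdar and G. Schehr, *Top eigenvalue of a random matrix: large deviations and third order phase transition*, J. Stat. Mech. (2014) P01012.

[6] V. Periwal and D. Shevitz, *Unitary-matrix models as exactly solvable string theories*, Phys. Rev. Lett. **64**, 1326 (1990).

[7] A. Valov, B. Meerson and P. V. Sasorov, *Large deviations and phase transitions in spectral linear statistics of Gaussian random matrices*, arXiv:2311.05384.

[8] V. S. Buyarov and E. A. Rakhmanov, *Families of equilibrium measures in an external field on the real axis*, Sb. Math. **190**, 791 (1999).

[9] A. B. J. Kuijlaars and K. T-R McLaughlin, Comm. Pure Appl. Math. **53**, 736 (2000).

[10] A. Martínez-Finkelshtein, R. Orive and E. A. Rakhmanov, *Phase transitions and equilibrium measures in random matrix models*, Commun. Math. Phys. **333**, 1109 (2015); arXiv:1302.3647.

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997), Chapter I; T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995), Chapters 3–5.

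[12] A. Baernstein II and B. A. Taylor, *Spherical rearrangements, subharmonic functions, and ∗-functions in n-space*, Duke Math. J. **43**, 245 (1976).
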